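# A sharp sparsity–corruption trade-off for ℓ1 recovery from Fourier measurements of prime length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted $\ell_1$ recovery of a sparse signal of length $n$ from its Fourier coefficients. A random fixed fraction of the coefficients is observed correctly, about $s$ more at random positions are grossly corrupted, and at least a fixed fraction is unobserved. Put

$$k_*=\frac{n\,\ln\ln(15+\min\{s,n/s\})}{\ln s}.$$

For every $n$, we show that a signal whose support is an interval of length $Ck_*$ is, with high probability, not recovered for any choice of the weight. For prime $n$ and $\exp((\ln n)^{3/4})\le s\le n/(\ln n)^{320}$, we show that this limit is attained: a signal with uniformly random phases on any fixed support of size $ck_*$ is recovered with high probability, whatever the values of the corruptions. In this range $k_*$ exceeds the familiar bound $n/\ln n$ by an unbounded factor. The primality assumption cannot be dropped, since for powers of two recovery already fails at sparsity $Cn/\ln n$.

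# 1. Introduction

Compressed sensing recovers a $k$-sparse vector $x^{(0)}\in\mathbb C^n$ from $m<n$ linear measurements. For randomly chosen Fourier measurements, Candès, Romberg and Tao [2] proved that $\ell_1$ minimization recovers any fixed signal with $k\le cm/\ln n$. If some measurements are grossly wrong, the data are $b=\tilde Ax^{(0)}+f^{(0)}$, where $\tilde A$ is the column normalized partial Fourier matrix and $f^{(0)}$ is sparse. One then solves

$$\min_{x,f}\ \|x\|_1+\|f\|_1\quad\text{s.t.}\quad\lambda\tilde Ax+f=b. \tag{1.1}$$

Su [1] studies (1.1) for prime $n$ and $m$ proportional to $n$. He states a guarantee for $k=O(m/\ln n)$ with a constant fraction of corruptions. He calls this order optimal, and he expects primality to be an artifact of his proof.

The usual evidence for optimality, however, comes from signals supported on subgroups [2, 3, 12], and $\mathbb Z_n$ has no nontrivial subgroups when $n$ is prime. It is therefore natural to ask how large $k$ can really be for prime $n$, and whether primality matters.

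*Existing works on compressed sensing with corruption.* Wright and Ma [6] analyzed (1.1) for a Gaussian model. For Fourier and other bounded systems, Li [4] and Nguyen and Tran [5] allow a constant fraction of corruptions when $k\le cm/\ln^2n$. Their signals have a fixed support and random signs. Nguyen and Tran also reach $k\le cm/\ln n$ with $O(m/\ln n)$ corruptions.

*Our contributions.* We work with $m$ proportional to $n$, and with a fixed fraction of the frequencies unobserved.

- We prove that $\ell_1$ minimization fails on interval supports of size $Ck_*$, for every length and every weight. In particular, with a constant fraction of corruptions, the order $m/\ln n$ cannot be improved even for prime $n$.
- We prove a matching guarantee for prime $n$, arbitrary fixed supports and random phases, when $\exp((\ln n)^{3/4})\le s\le n/(\ln n)^{320}$. In this range the logarithm that limits recovery is that of the *number of corruptions*, reduced by a double logarithm.
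- We observe that this guarantee is false for powers of two, throughout the same range.

*Organization of the paper.* Section 2 states the results. Section 3 gives the road map for the guarantee, and Section 4 proves the negative results. Section 5 lists what remains open. The supporting lemmas are in Appendices A.1–A.3, and the guarantee is proved in A.4.

# 2. Main result

## 2.1 Notations and problem statement

*Notations.* Let $\chi_\omega(t)=e^{2\pi i\omega t/n}$ and $(Fx)(\omega)=\sum_tx(t)\overline{\chi_\omega(t)}$. We write $F_\Lambda$ for the rows of $F$ indexed by $\Lambda$. For functions on $\mathbb Z_n$ we use

$$\langle G,G'\rangle=\frac1n\sum_tG(t)\overline{G'(t)},\qquad\|G\|^2=\langle G,G\rangle,\qquad\hat G(\omega)=\langle G,\chi_\omega\rangle.$$

The *spectrum* of $G$ is the support of $\hat G$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the usual unnormalized ones. A Bernoulli($p$) set contains each frequency independently with probability $p$. *Steinhaus signs* are independent, uniform on the unit circle, and independent of the sampling.

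**Definition 2.1 (sampling model).** Fix $\rho\in(0,1)$. Let $1<s\le(1-\rho)n/2$ and $\delta=s/n$. Independently, each frequency is clean with probability $\rho$, corrupted with probability $\delta$, and unobserved otherwise. Let $\Gamma$ be the clean set, $T$ the corrupted set, and $\Lambda=\Gamma\cup T$.

We observe $b=F_\Lambda x^{(0)}+f^{(0)}$, where $f^{(0)}$ is supported in $T$, and solve

$$\min_{x,f}\ \|x\|_1+\theta\|f\|_1\quad\text{s.t.}\quad F_\Lambda x+f=b. \tag{2.1}$$

After rescaling, this is (1.1) with $\lambda=\theta\sqrt m$ and $m=|\Lambda|$. Put

$$\kappa=\ln\ln(15+\min\{s,n/s\})\ge1,\qquad k_*=\frac{n\kappa}{\ln s}.$$

Positive constants $c,C,C_1,\dots$ may depend on $\rho$ only. Unnumbered constants may change from line to line.

## 2.2 The limit and the recovery guarantee

**Theorem 2.1 (limit of recovery).** *Let $n$ be any length and let $Ck_*\le k\le n$. Let $x^{(0)}$ be any fixed vector with support $\{0,\dots,k-1\}$. Let $f^{(0)}$ have support $T$ and Steinhaus signs. With probability at least $1-e^{-\sqrt s}$, there is no $\theta>0$ for which $(x^{(0)},f^{(0)})$ solves (2.1).*

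**Theorem 2.2 (matching guarantee).** *Let $n$ be prime and*

$$\exp((\ln n)^{3/4})\le s\le n/(\ln n)^{320}. \tag{2.2}$$

*There is a weight $\theta=\theta(n,s,\rho)$ with the following property. Let $x^{(0)}$ have any fixed support of size at most $ck_*$, and Steinhaus signs. With probability $1-o(1)$, the pair $(x^{(0)},f^{(0)})$ is the unique solution of (2.1), simultaneously for all $f^{(0)}$ supported in $T$.*

Here $o(1)\to0$ as $n\to\infty$, uniformly in $s$ and in the support. The exponents in (2.2) are not optimized.

**Proposition 2.3 (powers of two).** *Let $n$ be a power of two. There is a support of size at most $Cn/\ln n$ such that, for Steinhaus signs on it, the following holds with probability $1-o(1)$. For every $f^{(0)}$ and every $\theta>0$, the pair $(x^{(0)},f^{(0)})$ does not solve (2.1).*

Thus, for prime $n$, the largest sparsity recoverable on every fixed support with Steinhaus signs is as follows.

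| Number of corruptions $s$ | Largest sparsity |
|---|---|
| proportional to $n$ | $O(n/\ln n)$ |
| $n/(\ln n)^{320}$ | $\Theta(n\ln\ln\ln n/\ln n)$ |
| $n^a$, fixed $0<a<1$ | $\Theta(n\ln\ln n/\ln n)$ |
| $\exp((\ln n)^\beta)$, fixed $3/4\le\beta<1$ | $\Theta(n\ln\ln n/(\ln n)^\beta)$ |

## 2.3 Existing works and our contribution

The closest guarantees are those of [4, 5], and they stop at order $m/\ln n$. Later results cover arbitrary signs at a much larger cost. Up to logarithms, they use $ks$ measurements [8], or $k^2$ measurements for a constant fraction of random corruptions [9].

Without corruptions, Chen et al. [10] recently reached linear sparsity on *random* supports. Burstein, Iosevich and Krause [11] obtain $n/(\ln n\ln\ln n)$ for all signals simultaneously. To our knowledge, neither the trade-off $k_*$ nor a guarantee for (2.1) beyond $n/\ln n$ on arbitrary supports has appeared before. Proposition 2.3 is the classical Dirac comb argument [2], included for contrast.

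We do not use the theorem of [1]. Its constant is $1-\xi_k(\Phi)$, which is shown there only to be positive, by Tao's uncertainty principle [13].

Unlike [1, 7], we assume random signs for the signal, and some such assumption is necessary. Let $x$ be the convolution of two uniform distributions on $\lfloor k/2\rfloor$ consecutive points. Then $\|x\|_1=1$ and $\|Fx\|_1\le4n/k$, so recovering $(x,0)$ requires $\theta\ge k/(4n)$. If $f$ is unimodular on $T$ and zero elsewhere, then $\|F^{-1}f\|_1\le|T|^{1/2}$, so recovering $(0,f)$ requires $\theta\le|T|^{-1/2}$. Hence no single weight serves all signs once $k>4n/\sqrt{|T|}$.

# 3. Proof road map of Theorem 2.2

Let $S$ contain the support of $x^{(0)}$, and let $\sigma$ be the sign vector of $x^{(0)}$, with the sign of $0$ equal to $0$. Define

$$\mathcal N(h)=\|h_{S^c}\|_1+\theta\|F_\Lambda h\|_1,$$

$$\mathcal N^*(g)=\sup_{\mathcal N(h)\le1}\Big|\sum_th(t)\overline{g(t)}\Big|,\qquad X=\sup_{\mathcal N(h)\le1}\theta\|F_Th\|_1.$$

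Suppose that $G$ has spectrum in $\Gamma$ and $G=g$ on $S$. Since $\sum_th\overline G=\sum_{\omega}(Fh)\overline{\hat G}$, writing $g=G+(g-G)$ gives

$$\mathcal N^*(g)\le\max\{\|\hat G\|_\infty/\theta,\ \|g-G\|_\infty\}. \tag{3.1}$$

**Lemma 3.1 (recovery criterion).** *If $\mathcal N$ is a norm and $\mathcal N^*(\sigma)+2X<1$, then $(x^{(0)},f^{(0)})$ is the unique solution of (2.1) for every $f^{(0)}$ supported in $T$.*

Proof: Every feasible pair has the form $(x^{(0)}+h,f^{(0)}-F_\Lambda h)$. Its cost exceeds that of the true pair by at least

$$\operatorname{Re}\sum_th\bar\sigma+\mathcal N(h)-2\theta\|F_Th\|_1\ge(1-\mathcal N^*(\sigma)-2X)\,\mathcal N(h).\qquad\blacksquare$$

We may write $T=\tilde T\setminus\Gamma$, where $\tilde T$ is Bernoulli($\delta/(1-\rho)$) and independent of $\Gamma$. Let $\epsilon_\omega$ be independent uniform $\pm1$ variables, and put

$$g=\sum_{\omega\in\tilde T}\epsilon_\omega\chi_\omega. \tag{3.2}$$

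**Lemma 3.2 (arbitrary corruption values).** *If $\delta\to0$ and $\mathcal N^*(\theta g)\to0$ in probability, then $X\to0$ in probability.*

Proof: Let $g_T$ be the part of (3.2) indexed by $T$. Let $g'$ be $g$ with the signs on $\tilde T\setminus T$ reversed. Then $g_T=(g+g')/2$, and $(g',\Lambda)$ has the same law as $(g,\Lambda)$. So $\mathcal N^*(\theta g_T)\to0$ in probability. This variable is at most $1$, so its mean also tends to $0$.

Given $\Lambda$, each of its elements lies in $T$ independently, with probability at most $\delta/\rho$. The unit ball of $\mathcal N$ depends only on $\Lambda$ and is invariant under multiplication by $i$. Symmetrization and the contraction principle [17, Chapters 4 and 6] give

$$\mathbb EX\le2\,\mathbb E\sup_{\mathcal N(h)\le1}\sum_{\omega\in T}|\operatorname{Re}\theta Fh(\omega)|\le\frac{2\delta}\rho+C\,\mathbb E\,\mathcal N^*(\theta g_T)\to0.\qquad\blacksquare$$

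It remains to construct functions $G$ in (3.1) for $\sigma$ and for $\theta g$. The difficulty is that, once $k\gg n/\ln n$, the columns of $F_\Gamma$ indexed by $S$ need not be well conditioned. We proceed in three steps.

1. In A.1 we show that, for prime $n$, deleting any $Kn/k$ frequencies costs at most a factor $e^{CK}$ in conditioning.
2. In A.2 we deduce that, for a random set of frequencies, the expected number of eigenvalues reduced by such a factor is at most $3ne^{-Kn/k}$. This is the main step.
3. In A.3 and A.4 we build the two functions. Step 2 with $K$ of order $\kappa$ produces the double logarithm.

# 4. The counterexamples

## 4.1 Proof of Theorem 2.1

The obstruction is a short run of corrupted measurements in the middle of a gap of unobserved frequencies. We test it against a smooth bump, as in the box-signal example of [2].

Put $M=n/k\ge1$. The hypothesis says that $M\kappa\le(\ln s)/C$. Define

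$$\ell=\ln(e/\delta),\quad j=\max\{1,\lfloor M/(6\ell)\rfloor\},\quad d=\lceil\ln(48M/j)\rceil,\quad R=\lceil3dM\rceil.$$

We have $1\le M/j\le\min\{M,12\ell\}$ and $M\le\ln s$. Hence $4\le d=O(\kappa)$ and $R=O(M\kappa)$, with absolute implied constants. For large $C$ this gives $d\le k$ and $2R+1\le n$.

Let $h_0$ be the $d$-fold convolution of the uniform distribution on $\{0,\dots,\lfloor k/d\rfloor-1\}$. It is a probability vector on $\{0,\dots,k-1\}$, so

$$|Fh_0(\omega)|\ge\cos(\pi/3)=1/2\qquad(|\omega|\le M/6).$$

Summing a geometric series gives $|Fh_0(\omega)|\le(dM/|\omega|)^d$ for $0<|\omega|\le n/2$. Therefore

$$\sum_{|\omega|>R}|Fh_0(\omega)|\le2\int_{3dM}^\infty(dM/u)^d\,du\le12M3^{-d}<j/4. \tag{4.1}$$

Choose $\lfloor n/(2R+1)\rfloor$ disjoint blocks of $2R+1$ consecutive frequencies. To the block with center $\omega_0$ associate $h=z\chi_{\omega_0}h_0$, where $|z|=1$ is chosen so that $\operatorname{Re}\sum_th\bar\sigma\le0$. Call the block *bad* if the following three conditions hold.

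- The frequencies $\omega_0,\dots,\omega_0+j-1$ are corrupted.
- At each of them, the phase of $f^{(0)}$ is within $\pi/3$ of the phase of $Fh$.
- The rest of the block is unobserved.

The blocks are bad independently. Each is bad with probability at least

$$(\delta/3)^j\Big(\frac{1-\rho}2\Big)^{2R+1}\ge\frac\delta3\,e^{-M}\Big(\frac{1-\rho}2\Big)^{2R+1}.$$

The sum of these probabilities is at least $s\,e^{-O_\rho(M\kappa)}\ge\sqrt s$ for large $C$. So a bad block exists with probability at least $1-e^{-\sqrt s}$.

Take the vector $h$ of a bad block, and consider the feasible pairs $(x^{(0)}+uh,f^{(0)}-uF_\Lambda h)$ for $u\ge0$. At $u=0$, the right derivative of $\|x\|_1$ is at most $0$. Each of the $j$ corrupted frequencies in the block contributes at most $-1/4$ to the right derivative of $\|f\|_1$. By (4.1), all other observed frequencies together contribute less than $j/4$. Hence the cost strictly decreases, for every $\theta>0$. ∎

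## 4.2 Proof of Proposition 2.3

Let $M$ be the largest power of two with $((1-\rho)/2)^M\ge n^{-1/4}$. Let $S$ be the subgroup of order $k=n/M\le Cn/\ln n$. The transform of $h=\chi_\omega1_S$ is supported on the residue class of $\omega$ modulo $k$, which has $M$ elements.

With probability at least $1-\exp(-kn^{-1/4})$, one of these $k$ classes is unobserved. For its vector $h$ we have $F_\Lambda h=0$, and almost surely $\sum_th\bar\sigma\ne0$. Adding a suitable small multiple of $h$ to $x^{(0)}$ lowers the cost and preserves feasibility. ∎

# 5. Conclusion and future works

For prime $n$, Steinhaus signs and $s$ in the range (2.2), the worst-case sparsity limit of (2.1) has order $k_*$. For powers of two it is smaller by an unbounded factor.

Theorem 2.1 also holds outside (2.2), but we have not proved a matching guarantee there. In particular, for a constant fraction of corruptions we prove only that $n/\ln n$ cannot be exceeded. It would also be interesting to treat $m=o(n)$, and to find how the limit depends on the divisors of a general length $n$.

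# Appendix A—supporting lemmas for Theorem 2.2

Throughout, $n$ is a large prime, $|S|=k$, and $M=n/k$ satisfies

$$(\ln n)^{0.7}\le M\le\ln n. \tag{A.1}$$

On $\mathbb C^S$ we use $\langle y,y'\rangle_S=k^{-1}\sum_{t\in S}y(t)\overline{y'(t)}$, with norm $\|\cdot\|_S$. The vectors $v_\omega=\chi_\omega|_S$ have norm one. For $\Omega\subset\mathbb Z_n$ put

$$H_\Omega y=\sum_{\omega\in\Omega}\langle y,v_\omega\rangle_S\,v_\omega,\qquad\text{so that}\quad H_{\mathbb Z_n}=MI.$$

Besides standard scalar concentration inequalities, we use three published results.

**Nazarov's inequality [14].** There is an absolute constant $A_0$ such that every trigonometric polynomial $P$ with at most $L$ terms, and every measurable $E\subset[0,1]$ with $|E|\ge1/3$, satisfy

$$\Big(\int_0^1|P|^2\Big)^{1/2}\le e^{A_0L(1-|E|)}\Big(\frac1{|E|}\int_E|P|^2\Big)^{1/2}.$$

**Chang's lemma [15].** For $0<\tau\le1$, there is a set of $O(\tau^{-2}\ln(eM))$ frequencies such that every $\xi$ with $|\widehat{1_S}(\xi)|\ge\tau/M$ is a $\{-1,0,1\}$-combination of them.

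**Matrix Chernoff bounds [16, Sections 3 and 5].** Let $0\preceq X_i\preceq bI$ be independent matrices of dimension at most $k$, with $\sum_i\mathbb EX_i=\mu I$. Then, for $u>0$,

$$\mathbb E\operatorname{tr}e^{-\sum_iX_i/b}\le k\,e^{-(1-1/e)\mu/b},\qquad\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge ub\Big)\le k\Big(\frac{e\mu}{ub}\Big)^u.$$

## A.1 Deleting a small set of frequencies

The next lemma transfers Nazarov's inequality to $\mathbb Z_n$. It is the only place where primality is used.

**Lemma A.1.1.** *If $1\le K\le(\ln n)^{0.32}$ and $|Q|\le KM$, then $H_{Q^c}\succeq Me^{-CK}I$.*

Proof: Let $P_S$ and $P_Q$ be the orthogonal projections onto functions with support in $S$ and with spectrum in $Q$. The least eigenvalue of $H_{Q^c}/M$ is $1-\|P_QP_S\|^2=1-\|P_SP_Q\|^2$. So it suffices to take $G$ with spectrum in $Q$ and $\|G\|=1$, and to show that $\varepsilon=\|G1_{S^c}\|\ge e^{-CK}$.

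*Step 1: splitting $Q$.* Let $\Delta=\{\xi:|\widehat{1_S}(\xi)|\ge1/(16KM)\}$. Start with $Q_2=Q$. While some $\lambda\in Q_2$ has $|Q_2\cap(\lambda+\Delta)|>M/16$, record $\lambda$ and remove this intersection from $Q_2$. There are at most $16K$ such steps. Put $Q_1=Q\setminus Q_2$.

Each absolute row sum of the matrix $(\widehat{1_S}(\lambda'-\lambda))_{\lambda,\lambda'\in Q_2}$ is at most $1/16+1/16$. Hence a function with spectrum in $Q_2$ has at most $1/8$ of its energy on any translate of $S$.

*Step 2: an almost period.* Combine the recorded frequencies with the set given by Chang's lemma. This gives $d\le(\ln n)^{0.65}$ generators whose $\{-1,0,1\}$-combinations cover $Q_1$. By the pigeonhole principle, there is $a\ne0$ such that $a\xi/n$ is within $2n^{-1/d}$ of an integer for each generator $\xi$. Thus

$$|\chi_\lambda(a)-1|\le4\pi dn^{-1/d}\le\zeta:=\exp(-(\ln n)^{0.34})\qquad(\lambda\in Q_1).$$

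Write $\partial G=G(\cdot+a)-G$, and split $G=G_1+G_2$ according to $Q_1$ and $Q_2$. Then $\|\partial G_1\|\le\zeta$. Outside $S\cup(S-a)$, the function $\partial G$ has norm at most $2\varepsilon$, while $\partial G_2$ has at least $3/4$ of its energy there. Hence

$$\|\partial G\|\le\zeta+\tfrac2{\sqrt3}(2\varepsilon+\zeta)\le3(\varepsilon+\zeta).$$

*Step 3: passing to the circle.* Let $\lambda'\in(-n/2,n/2)$ be the integer congruent to $a\lambda$. Since $n$ is prime, these integers are distinct. So $P(x)=\sum_{\lambda\in Q}\hat G(\lambda)e^{2\pi i\lambda'x}$ has $L^2[0,1]$ norm one, and $P(j/n)=G(aj)$. For $0\le u\le1$, Parseval's identity gives

$$\frac1n\sum_j\Big|P\Big(\frac{j+u}n\Big)-P\Big(\frac jn\Big)\Big|^2=\sum_\lambda|\hat G(\lambda)|^2|e^{2\pi i\lambda'u/n}-1|^2\le\|\partial G\|^2.$$

Let $E$ be the union of the intervals $[j/n,(j+1)/n)$ with $aj\notin S$. Then $|E|=1-1/M$ and $(\int_E|P|^2)^{1/2}\le4\varepsilon+3\zeta$. Nazarov's inequality gives $1\le2e^{A_0K}(4\varepsilon+3\zeta)$. Since $\zeta e^{A_0K}\to0$, the lemma follows. ∎

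## A.2 Counting the small eigenvalues

We first reweight the frequencies that survive a deletion. The construction adapts the leverage-reducing weights of Cohen et al. [18].

**Lemma A.2.1.** *Let $1\le K\le(\ln n)^{0.31}$ and $|Q|\le KM$. There is $\phi:\mathbb Z_n\to[0,1]$, vanishing on $Q$, such that $A=M^{-1}\sum_\omega\phi(\omega)H_{\{\omega\}}$ satisfies*

$$e^{-CK}I\preceq A\preceq I,\qquad\phi(\omega)\langle A^{-1}v_\omega,v_\omega\rangle_S\le2\quad\text{for all }\omega.$$

Proof: Fix $0<\varepsilon<1/n$, and put $l_\omega=\phi(\omega)\langle(A+\varepsilon I)^{-1}v_\omega,v_\omega\rangle_S$. Maximize $\sum_\omega\phi(\omega)$ over the nonempty compact set given by $0\le\phi\le1_{Q^c}$ and $l_\omega\le2$ for all $\omega$.

Raising one weight cannot raise any other $l_\omega$. So at the maximum, $l_\omega=2$ on $U=\{\omega\notin Q:\phi(\omega)<1\}$. Outside $Q\cup U$ we have $l_\omega\ge1-\varepsilon$, because $A\preceq I$. Also $\sum_\omega l_\omega=M\operatorname{tr}(A(A+\varepsilon I)^{-1})\le n$. Therefore

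$$2|U|+(1-\varepsilon)(n-|Q|-|U|)\le n,$$

which gives $|U|\le|Q|$. By Lemma A.1.1, $A\succeq H_{(Q\cup U)^c}/M\succeq e^{-CK}I$. Now let $\varepsilon\to0$ along a sequence for which $\phi$ converges. ∎

To prove the next lemma we condition on failure, and show that a randomized Kaczmarz iteration [19] still succeeds. It runs during a time window in which the conditional law of the next sample hardly changes. The window comes from an entropy increment argument of the kind used in correlation rounding [21].

**Lemma A.2.2.** *Let $p=\rho/6$, let $\Omega$ be Bernoulli($p$), and let $1\le K\le3(\ln n)^{0.3}$. Put $\eta=Me^{-CK}$, with $C$ large enough. For each fixed unit vector $y$, with probability at least $1-2e^{-KM}$,*

$$\min_{u\in\mathbb C^\Omega}\Big\{\Big\|y-\sum_{\omega\in\Omega}u_\omega v_\omega\Big\|_S^2+\eta\|u\|_2^2\Big\}\le e^{-K}. \tag{A.2.1}$$

Proof: A Bernoulli($p$) set is the set of values of a Poisson number of independent uniform draws, with mean at least $pn$. Except with probability $e^{-cn}\le e^{-KM}$, there are at least $N=\lfloor pn/2\rfloor$ draws.

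Let $\omega_1,\dots,\omega_N$ be independent and uniform, and let $\mathcal B$ be the event that (A.2.1) fails for the set of their values. It suffices to show that $\mathbb P(\mathcal B)\le e^{-KM}$. Suppose otherwise. **From now on, all probabilities are conditional on $\mathcal B$.**

*Step 1: a quiet window.* Define

$$q_i(\omega)=n\,\mathbb P(\omega_{i+1}=\omega\mid\omega_1,\dots,\omega_i),\qquad0\le i<N.$$

The draws remain exchangeable, so $q_i(\omega)$ is a martingale in $i$. Let $\Phi(q)=q\ln q-q+1$ and $e_i=\mathbb E\sum_\omega\Phi(q_i(\omega))$. The $e_i$ are nonnegative and nondecreasing. By the chain rule, $n^{-1}\sum_{i<N}e_i$ is the relative entropy of the conditional law with respect to the original one. This entropy is less than $KM$. Hence $e_i\le aKM$ for $i\le N/2$, where $a=5/p$.

Put $J=\lceil1000aK\rceil$ and $w=\lfloor N/(2J)\rfloor$. Among the first $J$ windows of length $w$, one window $[i_0,i_1]$ has $e_{i_1}-e_{i_0}\le M/1000$. Define

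$$Q=\{\omega:q_{i_0}(\omega)<\tfrac12\},\qquad Q_i=\{\omega\notin Q:q_i(\omega)<\tfrac14\},\qquad Q'=\bigcup_{i_0\le i\le i_1}Q_i.$$

Since $\Phi(1/2)>1/7$, we have $\mathbb E|Q|\le7aKM$.

For each $\omega$, the process $q_{i_0}\Phi(q_i/q_{i_0})$ is a nonnegative submartingale for $i\ge i_0$; we take it to be zero if $q_{i_0}=0$. Its final mean is $\mathbb E\Phi(q_{i_1})-\mathbb E\Phi(q_{i_0})$, and it exceeds $1/14$ when $\omega\in Q_i$. Doob's inequality gives $\mathbb E|Q'|\le14M/1000$. So with probability at least $0.8$,

$$|Q|\le70aKM\qquad\text{and}\qquad|Q'|\le M/4. \tag{A.2.2}$$

*Step 2: the iteration.* Fix a history up to time $i_0$ with $|Q|\le70aKM$. Take $\phi$ and $A$ from Lemma A.2.1, so that $A^{-1}\preceq e^{C'K}I$. Put $\gamma=2(C'+5)Kk/w$. By (A.1), $\gamma=O(K^2/M)\le1/8$.

Start from $r_{i_0}=y$. For $i_0\le i<i_1$ set

$$b_i(\omega)=\gamma\,\phi(\omega)1_{\omega\notin Q_i}\langle A^{-1}r_i,v_\omega\rangle_S,\qquad c_i=\frac{b_i(\omega_{i+1})}{q_i(\omega_{i+1})},\qquad r_{i+1}=r_i-c_iv_{\omega_{i+1}}.$$

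Note that $q_i\ge1/4$ wherever $b_i\ne0$. Define

$$\Psi_i=\langle A^{-1}r_i,r_i\rangle_S,\qquad V_i=\frac1n\sum_{\omega\notin Q_i}\phi(\omega)|\langle A^{-1}r_i,v_\omega\rangle_S|^2.$$

Let $\mathbb E_i$ denote expectation given the first $i$ draws. Expanding $\Psi_{i+1}$ and using Lemma A.2.1 gives

$$\mathbb E_i\Psi_{i+1}\le\Psi_i-2\gamma V_i+8\gamma^2V_i\le\Psi_i-\gamma V_i. \tag{A.2.3}$$

Without the restriction $\omega\notin Q_i$, the quantity $V_i$ would equal $\Psi_i/k$. By Cauchy–Schwarz and Lemma A.2.1, each omitted frequency removes at most $2\Psi_i/n$. Hence $V_i\ge\Psi_i/(2k)$ whenever $|Q_i|\le M/4$.

Iterate (A.2.3), discarding a path as soon as $|Q_i|>M/4$. Since $\|r_i\|_S^2\le\Psi_i$, we obtain

$$\mathbb E_{i_0}\big[\|r_{i_1}\|_S^2\,1_{|Q'|\le M/4}\big]\le e^{C'K}e^{-\gamma w/(2k)}=e^{-5K}. \tag{A.2.4}$$

*Step 3: the coefficients.* Let $u_\omega$ be the sum of the $c_i$ with $\omega_{i+1}=\omega$. Then $y-\sum_\omega u_\omega v_\omega=r_{i_1}$. The $i$-th increment of the vector $u$ has conditional mean $b_i/n$, and

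$$\|b_i/n\|_2^2\le\gamma^2V_i/n,\qquad\mathbb E_i|c_i|^2\le4\gamma^2V_i.$$

Split $u$ into the sum of these means and a martingale. Using $w\le n$ and (A.2.3),

$$\mathbb E_{i_0}\|u\|_2^2\le(8+2w/n)\gamma^2\sum_i\mathbb E_{i_0}V_i\le10\gamma e^{C'K}.$$

So $\eta\,\mathbb E_{i_0}\|u\|_2^2\le e^{-5K}$ if the constant in $\eta$ is large.

Combine this with (A.2.2), (A.2.4) and Markov's inequality. Then (A.2.1) holds with conditional probability at least $0.8-2e^{-4}>0$. This contradicts the definition of $\mathcal B$. ∎

**Theorem A.2.1.** *Let $\Gamma_1$ be Bernoulli($\rho/3$). There is $C_1\ge1$ such that, for $1\le K\le3(\ln n)^{0.3}$,*

$$\mathbb E\,\#\{\text{eigenvalues of }H_{\Gamma_1}\text{ below }Me^{-C_1K}\}\le3ne^{-KM}.$$

Proof: Let $p=\rho/6$. By enlarging $C_1$, we may assume that $K$ is large enough for $pe^K\ge16K$. Couple $\Gamma_1$ so that it contains two independent Bernoulli($p$) sets $\Omega_1$ and $\Omega_2$.

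Let $W$ be the spectral subspace of $H_{\Omega_1}$ for eigenvalues at most $\eta$. The map $u\mapsto P_W\sum_{\omega\in\Omega_1}u_\omega v_\omega$ has norm at most $\sqrt\eta$. So (A.2.1) implies $\|P_Wy\|_S^2\le b:=2e^{-K}$. By Lemma A.2.2, the set $B=\{\omega:\|P_Wv_\omega\|_S^2>b\}$ satisfies $\mathbb E|B|\le2ne^{-KM}$.

Let $W'$ consist of the vectors in $W$ orthogonal to every $v_\omega$ with $\omega\in B$. Then $\|P_{W'}v_\omega\|_S^2\le b$ for all $\omega$. Given $\Omega_1$, the compression of $H_{\Omega_2}$ to $W'$ has mean $pMI$. By the first matrix Chernoff bound, its expected number of eigenvalues below $pM/2$ is at most $ke^{-pM/(8b)}\le ke^{-KM}$.

Remove the corresponding eigenvectors from $W'$ to obtain $W''$. The expected codimension of $W''\oplus W^\perp$ is at most $3ne^{-KM}$. Let $y=y'+z$ be a unit vector with $y'\in W''$ and $z\in W^\perp$.

- If $\|z\|_S\ge\sqrt p/4$, then $\langle H_{\Omega_1}y,y\rangle_S\ge p\eta/16$.
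- Otherwise, $H_{\Omega_2}\preceq MI$ gives $\|H_{\Omega_2}^{1/2}y\|_S\ge\sqrt{pM/2}\,\|y'\|_S-\sqrt M\|z\|_S\ge\sqrt{pM}/4$.

In both cases $\langle H_{\Gamma_1}y,y\rangle_S\ge p\eta/16$. The min–max principle finishes the proof. ∎

## A.3 Finding the dual vectors

Couple $\Gamma$ so that it contains independent Bernoulli($\rho/3$) sets $\Gamma_1,\Gamma_2,\Gamma_3$, all independent of $\tilde T$ and of the signs. Put

$$H=H_{\Gamma_1},\qquad K_0=\frac{3\ln n}M,\qquad D=(\ln n)^6e^{C_1K_0}.$$

By (A.1), $\ln D=O((\ln n)^{0.3})=o(M)$. By Theorem A.2.1, with probability at least $1-3n^{-2}$,

$$H\succeq Me^{-C_1K_0}I. \tag{A.3.1}$$

We work on this event. For a function $G$ on $\mathbb Z_n$ define

$$YG=\sum_{\omega\in\Gamma_1}\langle H^{-1}(G|_S),v_\omega\rangle_S\,\chi_\omega,\qquad Z=I-Y.$$

Then $YG$ has spectrum in $\Gamma_1$, and $ZG$ vanishes on $S$. Moreover,

$$\|YG\|^2=\langle H^{-1}(G|_S),G|_S\rangle_S\le e^{C_1K_0}\|G\|^2.$$

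In particular, $\|Y\|\le D$ and $\|Z\|\le D$.

**Lemma A.3.1 (exact correction).** *Let $r$ be chosen independently of $\Gamma_3$. Suppose that $\|\hat r\|_\infty\le a/\sqrt n$ and $\|r\|\le b$, where $0<b\le a$. With probability $1-o(1)$, there is $G$ with spectrum in $\Gamma$ such that*

$$G=r\text{ on }S,\qquad\|G-r\|_\infty\le2D^4\sqrt{ab},\qquad\|\hat G\|_\infty\le4D^4a/\sqrt n.$$

Proof: Condition on $r$ and $\Gamma_1$. Couple $\Gamma_3$ so that it contains independent Bernoulli($p$) sets $\Omega$ and $\Omega'$, where $p=\rho/6$. Put

$$\Xi=\sum_\omega\big(1-p^{-1}1_\Omega(\omega)\big)\hat r(\omega)\chi_\omega,\qquad G_1=(r-\Xi)+Y\Xi.$$

Then $G_1$ has spectrum in $\Gamma$, and $r-G_1=Z\Xi$. For any fixed $y$, Hoeffding's inequality gives, with probability at least $1-n^{-3}$,

$$|\langle\Xi,y\rangle|\le D\Big(\sum_\omega|\hat r(\omega)\hat y(\omega)|^2\Big)^{1/2}\le\frac{Da\|y\|}{\sqrt n}. \tag{A.3.2}$$

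We apply this to $O(n)$ functions $y$. Taking $y=Y^*\chi_\omega$ gives $\|\hat G_1\|_\infty\le2D^2a/\sqrt n$. Taking $y=Z^*(n1_{\{t\}})$ gives

$$|Z\Xi(t)|\le D\,d(t)\le D^2a,\qquad\text{where}\quad d(t)^2=\sum_\omega|\hat r(\omega)|^2|Z\chi_\omega(t)|^2.$$

The average of $d(t)^2$ over $t$ is at most $D^2b^2$. So the set $R=\{t:d(t)>D\sqrt{ab}\}$, which does not depend on $\Omega$, has density at most $b/a$. Put $r'=1_RZ\Xi$. Taking $y=Z^*(1_R\chi_\omega)$ in (A.3.2) gives $\|\widehat{r'}\|_\infty\le D^2\sqrt{ab/n}$.

Repeat the construction of $G_1$ with $r'$ and $\Omega'$, and with $D^2\sqrt{ab}$ in place of $a$. This gives $G_2$ with $r'-G_2=Z\Xi'$, where

$$\|Z\Xi'\|_\infty\le D^4\sqrt{ab},\qquad\|\hat G_2\|_\infty\le2D^4\sqrt{ab/n}.$$

For $G=G_1+G_2$ we have $r-G=1_{R^c}Z\Xi+Z\Xi'$, and all three claims follow. ∎

The next construction begins with Gross's golfing scheme [20]. Passing a thresholded excess to a later round follows [6], and we control its Fourier coefficients by the odd-Lipschitz argument also used in [10].

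**Lemma A.3.2 (dual vector for the signal).** *Let $\sigma$ have Steinhaus entries on a fixed subset of $S$ and vanish elsewhere. With probability $1-o(1)$, there is $G$ with spectrum in $\Gamma$ such that*

$$G=\sigma\text{ on }S,\qquad|G|\le1/2\text{ on }S^c,\qquad\|\hat G\|_\infty\le5D^5/\sqrt n.$$

Proof: By the Poisson coupling in Lemma A.2.2, we may assume that $\Gamma_2$ contains four independent batches of $N=\lfloor\rho n/24\rfloor$ uniform draws.

*Step 1: a linear approximation.* Fix $\sigma$, and put $y_0=\sigma|_S$. For $j=1,2,3$ define

$$P_j=\frac kN\sum_{\omega\text{ in batch }j}\langle y_{j-1},v_\omega\rangle_S\,\chi_\omega,\qquad y_j=y_{j-1}-P_j|_S.$$

For the fourth batch, start with $y=y_3$ and $P_4=0$. At each draw $\omega$, add $\langle y,v_\omega\rangle_S\chi_\omega$ to $P_4$ and subtract its restriction to $S$ from $y$. The map $L\sigma=P_1+P_2+P_3+P_4$ is linear in $\sigma$.

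For uniform $\omega$ we have

$$\mathbb E\langle y,v_\omega\rangle_S\chi_\omega=\frac{y1_S}k,\qquad\mathbb E|\langle y,v_\omega\rangle_S|^2=\frac{\|y\|_S^2}k. \tag{A.3.3}$$

Hence $\mathbb E\|y_j\|_S^2\le(k/N)^j\le(C/M)^j$. So with probability $1-O(1/M)$,

$$\|y_1\|_S\le1,\qquad\|y_2\|_S\le1,\qquad\|y_3\|_S\le1/M. \tag{A.3.4}$$

Each draw in the fourth batch applies an orthogonal projection to $y$, and multiplies $\mathbb E\|y\|_S^2$ by $1-1/k$. Therefore $\mathbb E\|(L\sigma-\sigma)|_S\|_S^2\le e^{-cM}$.

For $t\notin S$, the partial sums of $L\sigma(t)$ form a martingale, by (A.3.3). Stop it if a condition in (A.3.4) fails. Its increments and its total conditional variance are then at most $C/M$. By Freedman's inequality, its final modulus exceeds $u\ge1/4$ with probability at most $4e^{-cMu}$.

Let $\psi(z)=(1-1/(4|z|))_+\,z$, with $\psi(0)=0$. Define $r=L\sigma-\sigma$ on $S$ and $r=\psi(L\sigma)$ on $S^c$. The preceding bounds and Markov's inequality give $\|r\|\le e^{-cM}$ with probability $1-o(1)$.

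*Step 2: small Fourier coefficients.* With probability $1-o(1)$, no frequency is drawn more than $\ln n$ times. On this event, $H_{\mathbb Z_n}=MI$ shows that the maps $y_{j-1}\mapsto y_j$ and $y_{j-1}\mapsto P_j$ have norm at most $C\ln n$ for $j\le3$. By Pythagoras, the squared moduli of the coefficients added in the fourth batch sum to at most $\|y_3\|_S^2$. So $\|P_4\|\le\sqrt{\ln n}\,\|y_3\|_S$. Thus $L$ has norm at most $(\ln n)^4$ from $\|\cdot\|_S$ to $\|\cdot\|$.

The function $\psi$ is odd and $1$-Lipschitz. Hence each Fourier coefficient of $L\sigma$ or of $r$ is an odd function of $\sigma$, with Euclidean Lipschitz constant at most $2(\ln n)^4/\sqrt k$. In particular, it has mean zero over the signs.

A Steinhaus vector is the image of a standard Gaussian vector under a $\sqrt{2\pi}$-Lipschitz map. Gaussian concentration and (A.1) therefore bound all these coefficients by $(\ln n)^6/\sqrt n\le D/\sqrt n$, with probability $1-o(1)$.

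*Step 3: correction.* Apply Lemma A.3.1 to $r$, with $a=D$ and $b=e^{-cM}$, and call the result $G'$. Put $G=L\sigma-G'$. Then $G=\sigma$ on $S$ and $\|\hat G\|_\infty\le5D^5/\sqrt n$. On $S^c$ we have $|G|\le1/4+2D^5e^{-cM/2}\le1/2$, because $\ln D=o(M)$. ∎

## A.4 Proof of Theorem 2.2

Enlarge the support of $x^{(0)}$ to a set $S$ of size $k=\lfloor c_0k_*\rfloor$, where $c_0=1/(240C_1)$. Then

$$\frac{\ln s}{c_0\kappa}\le M\le\frac{2\ln s}{c_0\kappa}.$$

Under (2.2), $\kappa\to\infty$ and $\kappa=O(\ln\ln n)$, so (A.1) holds. Set $\theta=D^6/\sqrt n$.

By (A.3.1), $\mathcal N$ is a norm. By Lemma A.3.2 and (3.1), $\mathcal N^*(\sigma)\le1/2$. Both statements hold with probability $1-o(1)$. In view of Lemmas 3.1 and 3.2, it remains to show that $\mathcal N^*(\theta g)\to0$ in probability, where $g$ is given by (3.2).

We first prove that

$$\delta\le D^{-52},\qquad\text{and}\qquad\|\widehat{Yg}\|_\infty\to0\ \text{ in probability}. \tag{A.4.1}$$

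Write $\beta(\omega,\omega')=\langle Y\chi_\omega,\chi_{\omega'}\rangle$, so that $\widehat{Yg}(\omega')=\sum_{\omega\in\tilde T}\epsilon_\omega\beta(\omega,\omega')$.

*Case 1: $s\le n^{1/5}$.* The bound on $\delta$ holds because $D=n^{o(1)}$. Since $\kappa\le2\ln M$, we have $\ln s\le2c_0M\ln M$.

Let $\Pi$ be the spectral projection of $H$ for eigenvalues below $\sqrt M$. Theorem A.2.1 with $K=(\ln M)/(2C_1)$ gives

$$\mathbb E\operatorname{tr}\Pi\le3n\exp\big(-M\ln M/(2C_1)\big).$$

Call $\omega$ *exposed* if $\|\Pi v_\omega\|_S^2>1/(DM)$. Since $\sum_\omega\|\Pi v_\omega\|_S^2=M\operatorname{tr}\Pi$, at most $DM^2\operatorname{tr}\Pi$ frequencies are exposed. The expected number of exposed frequencies in $\tilde T$ is therefore at most

$$CsDM^2\exp\big(-M\ln M/(2C_1)\big)=o(1).$$

If $\omega$ is not exposed, then

$$|\beta(\omega,\omega')|^2\le\|Y\chi_\omega\|^2=\langle H^{-1}v_\omega,v_\omega\rangle_S\le M^{-1/2}+M^{-1}\le4M^{-1/2}.$$

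Also $\sum_\omega|\beta(\omega,\omega')|\le\sqrt n\,\|Y^*\chi_{\omega'}\|\le D\sqrt n$.

Fix $\Gamma_1$ and $\omega'$, and sum $\frac12M^{1/4}|\beta(\omega,\omega')|\,1_{\tilde T}(\omega)$ over the unexposed $\omega$. The terms are independent and lie in $[0,1]$, and their total mean is at most $n^{-1/4}$. By Chernoff's inequality, the sum exceeds $10$ with probability at most $n^{-2}$. A union bound gives $\|\widehat{Yg}\|_\infty\le20M^{-1/4}$ with probability $1-o(1)$.

*Case 2: $s>n^{1/5}$.* Put $\ell=\ln(1/\delta)$, which tends to infinity. Now $\kappa\le2\ln\ell$, so $M\ge(\ln n)/(10c_0\ln\ell)$ and $e^{C_1K_0}\le\ell^{1/8}$. Thus $D\le(\ln n)^{49/8}$, and (2.2) gives $\delta\le D^{-52}$.

The mean of $H_{\tilde T}$ is $\mu I$, with $\mu=\delta M/(1-\rho)\le\sqrt\delta/e$. By the second matrix Chernoff bound, $\|H_{\tilde T}\|\le4(\ln n)/\ell$ except with probability $1/n$. On this event, (A.3.1) gives, for every $\omega'$,

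$$\sum_{\omega\in\tilde T}|\beta(\omega,\omega')|^2\le\|H_{\tilde T}\|\,\|H^{-1}\|^2\le\frac{4\ln n}{\ell^{3/4}M^2}\le\frac1{\ell^{1/2}\ln n}.$$

Hoeffding's inequality and a union bound give $\|\widehat{Yg}\|_\infty\le\ell^{-1/8}$ with probability $1-o(1)$. This proves (A.4.1).

*Correction outside $S$.* With probability $1-o(1)$ we have $|\tilde T|\le Cs$. Fix such a $\tilde T$, and fix $\Gamma_1$. Put

$$d(t)^2=\sum_{\omega\in\tilde T}|Z\chi_\omega(t)|^2,\qquad R=\{t:d(t)>\delta^{1/4}D\sqrt n\},\qquad r=1_RZg.$$

The average of $d(t)^2$ is at most $CsD^2$, so $R$ has density at most $C\sqrt\delta$. Apply Hoeffding's inequality to the signs $\epsilon_\omega$. With probability $1-o(1)$,

$$\|Zg-r\|_\infty\le\delta^{1/4}D^2\sqrt n,\qquad\|\hat r\|_\infty\le D\max_\omega\|Z^*(1_R\chi_\omega)\|\le C\delta^{1/4}D^2.$$

The function $r$ is independent of $\Gamma_3$ and vanishes on $S$. Apply Lemma A.3.1 with $a=b=C\delta^{1/4}D^2\sqrt n$, and call the result $G'$. Then $G=Yg+G'$ has spectrum in $\Gamma$, equals $g$ on $S$, and satisfies

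$$\|\hat G\|_\infty\le\|\widehat{Yg}\|_\infty+C\delta^{1/4}D^6,\qquad\theta\|g-G\|_\infty\le C\delta^{1/4}D^{12}.$$

By (A.4.1), both bounds tend to zero in probability. So (3.1) gives $\mathcal N^*(\theta g)\to0$ in probability, which completes the proof. ∎
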